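\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\len}{len}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\PI}{\textnormal{PI}}
\newcommand{\PIf}{\PI_{\textnormal{full}}}
\newcommand{\PIo}{\PI_{\textnormal{out}}}
\newcommand{\PIi}{\PI_{\textnormal{in}}}
\newcommand{\bY}{\mathbf{Y}}

\title{Conformal prediction on a random grid:\\ distribution-free coverage for empirical risk minimizers\\ without rounding the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

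\begin{document}
\maketitle

\begin{abstract}
Full conformal prediction is usually run on a finite grid of trial values for the response. This shortcut has no coverage guarantee. The known general repairs round every training response to the grid, or else use $n$ times as many fits and guarantee only $1-2\alpha$. We show that neither cost is necessary when the regression algorithm exactly minimizes a penalized empirical risk with an even convex loss (with a tie-breaking rule if the loss is not strictly convex). For exchangeable data with responses in a known interval $[a,b]$, it is enough to shift the grid at random and round the trial value in the right direction. Coverage is then at least $1-\alpha$ for every model class and penalty, with as few as three fits and no stability or noise assumption. For convex problems such as the Lasso, a second valid rule uses $M$ fits and has, on every data set, expected length at most that of the full conformal set plus $(b-a)/M$. For $2/(n+1)\leq\alpha\leq1/2$, this worst-case bound is optimal up to a constant among all valid methods that make $M$ black-box calls. Without convexity, the worst-case excess length does not tend to zero with $M$.
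\end{abstract}

\section{Introduction}

This paper asks how many model fits are needed to obtain both the coverage and the length of full conformal prediction. Given training points $(X_1,Y_1),\dots,(X_n,Y_n)\in\R^p\times\R$ and a test covariate $X_{n+1}$, full conformal prediction \cite{vovk2005,lei2018} refits a regression at every possible value of $Y_{n+1}$. Implementations try only a grid of values, which breaks the symmetry behind the coverage guarantee. Chen, Chun and Barber \cite{chen2018} restored the symmetry by rounding the training responses to the same grid. Their methods are valid for every grid, but the model is then learned from degraded data.

We prove that a large class of algorithms can keep the training responses intact. For any penalized empirical risk minimizer, as defined in Section~\ref{sec:main}, a randomly shifted grid gives coverage $1-\alpha$ for exchangeable data with responses in a known range. The optimization problem need not be convex. The residuals that the method compares are \emph{not} exchangeable, and its output need not contain the full conformal set. Validity holds because each comparison of residuals certifies a comparison of optimal objective values. Those values are exchangeable, and they never have to be computed.

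We also determine the worst-case tradeoff between the number of fits and the length of the prediction set. With responses in $[0,1]$ and $2/(n+1)\leq\alpha\leq1/2$, the smallest excess over the full conformal length that a valid method with $M$ black-box calls can guarantee, for all convex problems and all data sets, lies between $1/(800M)$ and $1/M$. The upper bound is attained by a small modification of the grid search already used in practice.

\section{Background}

Write $N=n+1$, fix $\alpha\in[1/N,1)$, and let $k=\lceil(1-\alpha)N\rceil$. We write $\len$ for Lebesgue measure and assume measurability throughout. Restricted to a search range $[a,b]$, full conformal prediction has the following steps.
\begin{itemize}
\item[(1)] Fix a regression algorithm $\Alg$ that is symmetric in its input points.
\item[(2)] For each trial value $y$, fit
$\muhat_y=\Alg\big((X_1,Y_1),\dots,(X_n,Y_n),(X_N,y)\big)$.
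\item[(3)] Let $Q_y$ be the $k$th smallest of $|Y_i-\muhat_y(X_i)|$, $i=1,\dots,n$, and set
\[L_y=\muhat_y(X_N)-Q_y,\qquad U_y=\muhat_y(X_N)+Q_y.\]
Call $y$ \emph{too high} if $y>U_y$, \emph{too low} if $y<L_y$, and \emph{accepted} otherwise.
\item[(4)] Return $\PIf=\{y\in[a,b]:L_y\leq y\leq U_y\}$.
\end{itemize}
We will also use the inflated set $\PIf^{\rho}=\{y\in[a,b]:L_y-\rho\leq y\leq U_y+\rho\}$, for $\rho\geq0$.

Coverage comes from a counting argument. Among any $N$ elements of a totally ordered set, at most $N-k\leq\alpha N$ can each strictly exceed $k$ of the others. Hence any exchangeable scores $S_1,\dots,S_N$ satisfy
\begin{equation}\label{eqn:rank}
\PP{S_N>S_j\text{ for at least $k$ indices }j\leq n}\leq\alpha.
\end{equation}
Taking $S_i=|Y_i-\muhat_{Y_N}(X_i)|$ shows that $Y_N$ is accepted with probability at least $1-\alpha$.

\paragraph{Computing the conformal set}
Exact methods are available for ridge regression \cite{nouretdinov2001} and the Lasso \cite{lei2019}. For other algorithms, one line of work computes a set that contains $\PIf$, using smoothness of a convex objective \cite{ndiaye2019} or known stability bounds \cite{ndiaye2022,lee2025,razafindrakoto2026}. Root finding \cite{ndiaye2023} needs few fits, but assumes that $\PIf$ is an interval. Amann \cite{amann2025} gives a shortcut with asymptotic guarantees under stability. Split conformal prediction \cite{lei2018} uses a single fit and withholds part of the sample from it.

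\subsection{Approximation on a grid}\label{sec:informal}

The informal grid method fits $\muhat_y$ at equally spaced values, and keeps the two cells adjacent to each accepted value. It undercovers on coarse grids in the experiments of \cite{chen2018}. Another common version uses the fit at a rounded value of $y$, but tests the unrounded $y$. This version can fail badly when $p$ is close to $n$ \cite{bhattacharyya2026}.

The closest earlier results are two repairs that apply to every symmetric algorithm. The discretized methods of \cite{chen2018} round all $N$ responses before fitting. They have coverage $1-\alpha$ on a fixed grid, with no guarantee on their length relative to $\PIf$. The tournament correction of Bhattacharyya, Zhang and Barber \cite{bhattacharyya2026}, which builds on the jackknife+ \cite{barber2021}, rounds the test response and one training response at a time. It multiplies the number of fits by $n$ and guarantees $1-2\alpha$.

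Our results cover a narrower class of algorithms. For that class, they give $1-\alpha$ with one fit per grid point and no rounding of any training response.

\section{Main results}\label{sec:main}

Let $\{\mu_\theta:\theta\in\Theta\}$ be any family of regression functions, let $\Omega:\Theta\to\R$ be any penalty, and let $\ell:\R\to\R$ be even and convex. We call $\Alg$ an \emph{empirical risk minimizer} (ERM) if it returns $\mu_{\widehat\theta}$ for some
\begin{equation}\label{eqn:erm}
\widehat\theta\in\argmin_{\theta\in\Theta}\Big\{\sum_i\ell\big(y_i-\mu_\theta(x_i)\big)+\Omega(\theta)\Big\}.
\end{equation}
The family and the penalty may depend on the unordered covariates, but not on the responses. If $\ell$ is strictly convex, any minimizer may be returned. Otherwise, we require $\widehat\theta$ to have the smallest residual sum of squares among the minimizers, which is automatic when the fitted values are unique. An ERM is \emph{convex} if $\Theta$ and $\Omega$ are convex and $\theta\mapsto\mu_\theta(x)$ is affine.

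Convex ERMs include the Lasso, the group Lasso, kernel ridge regression, trend filtering, isotonic regression, and their versions with Huber or absolute loss. General ERMs include best subset selection and globally optimal trees. They also include the posterior mean under Gaussian noise of variance $\sigma^2$ and an arbitrary prior $\Pi$. To see this, let $\theta$ be a distribution over functions $f$, and take
\[\mu_\theta=\E_\theta f,\qquad \ell(r)=\tfrac12r^2,\qquad \Omega(\theta)=\tfrac12\sum_i\mathrm{Var}_\theta f(x_i)+\sigma^2\,\mathrm{KL}(\theta\,\|\,\Pi).\]
The posterior solves \eqref{eqn:erm} by the Gibbs variational principle. The Bayesian model need not be correct.

\subsection{Conformal prediction with outward rounding}

The first method applies to every ERM. It tests whether $y$ is too large using the fit at the grid point above $y$, and whether $y$ is too small using the fit at the grid point below.
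\begin{itemize}
\item[(1)] Choose $M\geq1$ and let $\Delta=(b-a)/M$. Draw $\xi\sim\mathrm{Unif}(0,1)$ independently of the data, and set
\[y_m=a+(m-\xi)\Delta,\qquad m=0,\dots,M+1.\]
For $y$ in the cell $[y_m,y_{m+1})$, write $y^\downarrow=y_m$ and $y^\uparrow=y_{m+1}$.
\item[(2)] Fit $\muhat_{y_m}$ for $m=0,\dots,M+1$, using the original training responses.
\item[(3)] Compute $L_{y_m}$ and $U_{y_m}$.
\item[(4)] Return
\[\PIo=\big\{y\in[a,b]:L_{y^\downarrow}\leq y\leq U_{y^\uparrow}\big\}.\]
\end{itemize}
This takes $M+2$ fits. The set meets each cell in an interval, which may be much shorter than the cell.

\subsection{A rule for convex problems: inward rounding}

The second method keeps or discards whole cells.
\begin{itemize}
\item[(1)] Draw the grid as above. Exactly the points $y_1,\dots,y_M$ lie in $[a,b]$.
\item[(2)] Fit $\muhat_{y_m}$ for $m=1,\dots,M$, using the original training responses.
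\item[(3)] Classify these $M$ values as too low, accepted, or too high. Declare $y_0$ too low and $y_{M+1}$ too high without fitting.
\item[(4)] Return
\[\PIi=\big\{y\in[a,b]:\text{$y^\downarrow$ is not too high and $y^\uparrow$ is not too low}\big\}.\]
\end{itemize}
A retained cell either has an accepted endpoint, or runs from a value that is too low to one that is too high. For a convex ERM, Lemma~\ref{lem:key} below implies that there is at most one cell of the second kind. Up to endpoints, $\PIi$ is therefore contained in the informal set of Section~\ref{sec:informal} together with one extra cell, and that union inherits our coverage guarantee. The extra cell repairs the failure observed in \cite{chen2018}, where no grid point is accepted.

\subsection{Coverage guarantee}

\begin{theorem}\label{thm:coverage}
Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be exchangeable and let $M\geq1$. Let $[a,b]$ be either a fixed interval or the range of $Y_1,\dots,Y_n$.\footnote{If $a=b$, both methods return $\{a\}$.} Suppose that $\Alg$ is an ERM and $\PI=\PIo$, or that $\Alg$ is a convex ERM and $\PI=\PIi$. Then
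\[\PP{Y_N\in\PI}\geq1-\alpha-\PP{Y_N\notin[a,b]},\]
where the probability is over the data and the shift $\xi$.
\end{theorem}

The last term takes a simple form for both choices of range.
\begin{itemize}
\item If the responses are known to lie in $[a,b]$, it vanishes.
\item For the empirical range, it is at most $2/(n+1)$. This is the same allowance as in \cite{chen2018}, and we use their argument for this case.
\end{itemize}

The proof rests on a deterministic lemma. Fix the covariates. For a response vector $v\in\R^N$, let
\[F(v,\theta)=\sum_{i=1}^N\ell\big(v_i-\mu_\theta(X_i)\big)+\Omega(\theta),\qquad\Phi(v)=\min_{\theta\in\Theta}F(v,\theta).\]
If $\ell$ is not strictly convex, replace $\ell(r)$ by the pair $(\ell(r),r^2)$ and $\Omega$ by $(\Omega,0)$, and order pairs lexicographically. The tie-breaking rule says that $\Alg$ minimizes $F$ in this order. We use only sums, positive multiples and comparisons, so the argument is the same in both cases. For $t>0$, the increment
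\begin{equation}\label{eqn:increment}
d_t(r)=\ell(r+t)-\ell(r)\quad\text{is strictly increasing in $r$, with }d_t(-t/2)=0.
\end{equation}
Write $\bY=(Y_1,\dots,Y_N)$, and let $e_i$ be the $i$th coordinate vector.

\begin{lemma}\label{lem:key}
Fix any data set and any $t>0$, and consider either of the following settings.
\begin{itemize}
\item[\textnormal{(a)}] $\Alg$ is an ERM, $S_i=\max_{\sigma=\pm1}\Phi(\bY+\sigma te_i)$, and
\[E_+(t)=\{Y_N>U_{Y_N+t}\},\qquad E_-(t)=\{Y_N<L_{Y_N-t}\}.\]
\item[\textnormal{(b)}] $\Alg$ is a convex ERM, $S_i=-\min_{\sigma=\pm1}\Phi(\bY+\sigma te_i)$, and
\[E_+(t)=\{Y_N-t>U_{Y_N-t}\},\qquad E_-(t)=\{Y_N+t<L_{Y_N+t}\}.\]
\end{itemize}
Then $E_+(t)$ and $E_-(t)$ cannot both hold, and each implies that $S_N>S_j$ for at least $k$ indices $j\leq n$.
\end{lemma}

The tournament arguments of \cite{barber2021,bhattacharyya2026} lose a factor of two because pairwise comparisons can form cycles. Here the objective value orders the comparisons, so cycles cannot occur. This is a form of the cyclic monotonicity of convex gradients \cite{rockafellar1966}.

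\begin{proof}[Proof of Lemma~\ref{lem:key}]
(a) Suppose $E_\sigma(t)$ holds. Let $\theta$ be the fit at the trial value $Y_N+\sigma t$, and let $r_i=Y_i-\mu_\theta(X_i)$ for $i\leq N$. Then $\sigma r_N>|r_j|$ for at least $k$ indices $j\leq n$. Since $\ell$ is even,
\[F(\bY+\tau te_i,\theta)=F(\bY,\theta)+d_t(\tau r_i)\qquad\text{for all $i$ and }\tau=\pm1.\]
The parameter $\theta$ is feasible for all of these problems and optimal for $\bY+\sigma te_N$. For each of the $k$ indices, \eqref{eqn:increment} gives
\[S_j\leq F(\bY,\theta)+d_t(|r_j|)<F(\bY,\theta)+d_t(\sigma r_N)=\Phi(\bY+\sigma te_N)\leq S_N.\]

To show that the events are disjoint, let $\theta_\pm$ be the fits at $Y_N\pm t$, and let $m_\pm=\mu_{\theta_\pm}(X_N)$. For every $\theta$,
\[F(\bY+te_N,\theta)=F(\bY-te_N,\theta)+d_{2t}\big(Y_N-t-\mu_\theta(X_N)\big).\]
Adding the inequalities that compare $\theta_+$ and $\theta_-$ in their respective problems gives $d_{2t}(Y_N-t-m_+)\leq d_{2t}(Y_N-t-m_-)$. Hence $m_-\leq m_+$. If both events held, we would have $m_+<Y_N<m_-$.

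(b) Suppose $E_\sigma(t)$ holds. Let $v=\bY-\sigma te_N$, let $\theta$ be the fit at $v$, and now let $r_i=v_i-\mu_\theta(X_i)$. Then $\sigma r_N>|r_j|$ for at least $k$ indices $j\leq n$. We claim that $\Phi(v)<\Phi(v')$ in each of two cases:
\[\text{(i) }v'=\bY-\tau te_j\text{ for such a $j$ and }\tau=\pm1;\qquad\text{(ii) }v'=\bY+\sigma te_N.\]
Case (i) gives $S_N>S_j$. Case (ii) shows that $E_+(t)$ and $E_-(t)$ imply opposite strict inequalities, so they are disjoint.

To prove the claim, let $\theta'$ be the fit at $v'$. For $\lambda\in(0,1)$, set
\[v^\lambda=(1-\lambda)v+\lambda v',\qquad\theta^\lambda=(1-\lambda)\theta+\lambda\theta',\qquad r_i^\lambda=v_i-\mu_{\theta^\lambda}(X_i).\]
Then
\[F(v^\lambda,\theta^\lambda)-F(v,\theta^\lambda)=
\begin{cases}
d_{\lambda t}(\sigma r^\lambda_N)-d_{\lambda t}(\tau r^\lambda_j-\lambda t)&\text{in case (i)},\\
d_{2\lambda t}(\sigma r_N^\lambda)&\text{in case (ii)}.
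\end{cases}\]
The model is affine, so $r^\lambda\to r$ as $\lambda\to0$. By \eqref{eqn:increment}, the difference is strictly positive for small $\lambda$. Since $F$ is jointly convex,
\[\Phi(v)\leq F(v,\theta^\lambda)<F(v^\lambda,\theta^\lambda)\leq(1-\lambda)\Phi(v)+\lambda\Phi(v'),\]
which proves the claim.
\end{proof}

The fits $\muhat_y$ do not involve $Y_N$, so we may apply the lemma with $Y_N$ equal to the midpoint of any two trial values. The disjointness arguments then give two facts:
\begin{equation}\label{eqn:monotone}
\begin{gathered}
\text{for an ERM, $y\mapsto\muhat_y(X_N)$ is nondecreasing;}\\
\text{for a convex ERM, every too-low value is smaller than every too-high value.}
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
First let $[a,b]$ be fixed. Condition on the data, and suppose that $Y_N\in[a,b]$. As in dithered quantization \cite{schuchman1964}, the random shift makes each of the rounding errors
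\[T^\uparrow=Y_N^\uparrow-Y_N,\qquad T^\downarrow=Y_N-Y_N^\downarrow\]
uniform on $[0,\Delta]$, whatever the data are.

If $Y_N\notin\PIo$, then $E_+(T^\uparrow)$ or $E_-(T^\downarrow)$ holds in setting (a) of the lemma. If $Y_N\notin\PIi$, then $E_+(T^\downarrow)$ or $E_-(T^\uparrow)$ holds in setting (b). For either method, a union bound followed by the disjointness in Lemma~\ref{lem:key} gives
\begin{align*}
\PP{Y_N\notin\PI\mid\text{data}}
&\leq\int_0^1\Big(\one{E_+(u\Delta)}+\one{E_-(u\Delta)}\Big)\,du\\
&=\int_0^1\one{E_+(u\Delta)\cup E_-(u\Delta)}\,du.
\end{align*}
Fix $u$ and put $t=u\Delta$. Permuting the data points permutes the scores $S_1,\dots,S_N$, so these scores are exchangeable. By Lemma~\ref{lem:key} and \eqref{eqn:rank}, the integrand has expectation at most $\alpha$. Therefore $\PP{Y_N\in[a,b]\setminus\PI}\leq\alpha$.

For the empirical range, let $\widetilde\Delta=(\max_{i\leq N}Y_i-\min_{i\leq N}Y_i)/M$. On the event $Y_N\in[a,b]$ we have $\Delta=\widetilde\Delta$, and no error occurs if $\widetilde\Delta=0$. Since $\widetilde\Delta$ is a symmetric function of all $N$ points, the scores with $t=u\widetilde\Delta$ are still exchangeable. The same argument applies.
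\end{proof}

\subsection{Computational tradeoffs}

We next compare the two sets with the full conformal set for the same algorithm and the same unrounded data.

\begin{theorem}\label{thm:length}
Fix any training data and any test covariate, and let $\E_\xi$ denote the average over the shift.
\begin{itemize}
\item[\textnormal{(a)}] For every convex ERM, $\E_\xi\len(\PIi)\leq\len(\PIf)+\Delta$.
\item[\textnormal{(b)}] For every ERM, $\E_\xi\len(\PIo)\leq\len(\PIf^{\Delta})+\Delta$.
\item[\textnormal{(c)}] Suppose that $y\mapsto\muhat_y(X_i)$ is $\kappa$-Lipschitz on $\R$ for each $i\leq N$, with $\kappa<1/2$. Then, for every $\xi$,
\[\len(\PIo)\leq\len(\PIf)+\frac{4\kappa\Delta}{1-2\kappa}.\]
\end{itemize}
\end{theorem}

Part (a) allows $\PIf$ to have any number of components, and allows the fit to be arbitrarily close to interpolation. Part (c) shows that outward rounding benefits from stability without being told $\kappa$. For example, a linear model with squared loss $r^2/2$, $\norm{X_i}\leq1$ and an $n\lambda$-strongly convex penalty has $\kappa\leq1/(n\lambda)$. For fixed $\lambda$, three fits then give excess length $O((b-a)/n)$.

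\begin{proof}[Proof of Theorem~\ref{thm:length}]
The sets
\[H^\rho=\{y\in[a,b]:y>U_y+\rho\},\qquad B^\rho=\{y\in[a,b]:y<L_y-\rho\}\]
and $\PIf^\rho$ partition $[a,b]$. For any measurable $D\subset[a,b]$, Fubini's theorem gives
\begin{equation}\label{eqn:shift}
\E_\xi\len\{y\in[a,b]:y^\downarrow\in D\}=\frac1\Delta\int_0^\Delta\len\big((D+t)\cap[a,b]\big)\,dt\geq\len(D)-\frac\Delta2.
\end{equation}
The same lower bound holds with $y^\uparrow$ in place of $y^\downarrow$.

(a) A point $y$ is excluded when $y^\downarrow\in H^0$ or $y^\uparrow\in B^0$. These cases are disjoint by \eqref{eqn:monotone}. By \eqref{eqn:shift}, the expected excluded length is at least $\len(H^0)+\len(B^0)-\Delta$.

(b) If $y^\uparrow\in H^\Delta$, then $y>U_{y^\uparrow}$. If $y^\downarrow\in B^\Delta$, then $y<L_{y^\downarrow}$. Either way, $y$ is excluded. The cases are disjoint because $L_{y^\downarrow}\leq U_{y^\uparrow}$ by \eqref{eqn:monotone}. Now apply \eqref{eqn:shift} again.

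(c) The maps $y\mapsto L_y$ and $y\mapsto U_y$ are $2\kappa$-Lipschitz. They have unique fixed points $l^*\leq u^*$, and $\PIf=[l^*,u^*]\cap[a,b]$. If $y\in\PIo$ and $y>u^*$, then
\[y-u^*\leq U_{y^\uparrow}-U_{u^*}\leq2\kappa(y-u^*+\Delta).\]
Thus $y-u^*\leq2\kappa\Delta/(1-2\kappa)$. The lower endpoint is handled in the same way.
\end{proof}

One might hope that bisection, sample splitting, or a better choice of trial data could improve on parts (a) and (b). In the worst case, they cannot improve the order in $M$.

Take $[a,b]=[0,1]$. An \emph{$M$-fit method} receives the training data, the test covariate and a random seed. It may call $\Alg$ at most $M$ times, on arbitrary and adaptively chosen data sets, and it sees each fitted function in full. It has no other access to $\Alg$, and it returns a set $\PI\subset[0,1]$. We call it \emph{valid} for a class of algorithms if it has coverage at least $1-\alpha$ for every algorithm in the class and all exchangeable data with responses in $[0,1]$.

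\begin{theorem}\label{thm:lower}
Let $2/N\leq\alpha\leq1/2$, $M\geq1$, and $\epsilon,\rho\geq0$. Expectations below are over the seed.
\begin{itemize}
\item[\textnormal{(a)}] Suppose an $M$-fit method is valid for convex ERMs, and $\E\len(\PI)\leq\len(\PIf)+\epsilon$ for every convex ERM and every input. Then $\epsilon>1/(800M)$.
\item[\textnormal{(b)}] Suppose an $M$-fit method is valid for all ERMs, and $\E\len(\PI)\leq\len(\PIf^\rho)+\epsilon$ for every ERM and every input. Then $\epsilon\geq1-\alpha-10M\rho$.
\end{itemize}
\end{theorem}

With $\rho=0$, part (b) says that no finite budget gives a worst-case excess length below $1-\alpha$ without convexity. It also shows that an inflation of order $1/M$ is necessary in Theorem~\ref{thm:length}(b).

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We hide a local change in the objective from the method, a standard device in oracle lower bounds \cite{nemirovski1983}. Identify $N$ distinct covariate values with $1,\dots,N$. Let $\ell(r)=r^2/2$ and $\Theta=[-1,2]^N$, with $\mu_\theta(i)=\theta_i$ and $\mu_\theta=0$ elsewhere. The data are a uniformly random permutation of $(1,s_1),\dots,(N,s_N)$, and so are exchangeable for each fixed $s\in[0,1]^N$. We draw $s$ and the penalty at random. A valid method must have coverage at least $1-\alpha$ on average over this draw.

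Both parts use the following observation. Condition on the test covariate being $i$, and suppose $s_i\sim\mathrm{Unif}[0,1]$. Suppose also that, except with probability $\pi$, the output equals a set $\PI_0\subset[0,1]$ that is independent of $s_i$. Then, averaging over all randomness,
\begin{equation}\label{eqn:coupling}
\PP{s_i\in\PI}\leq\pi+\E\len(\PI_0)\leq2\pi+\E\len(\PI).
\end{equation}

\emph{Part (a): construction.} Set $\delta=1/(100M)$, and suppose that $\epsilon\leq\delta/8$. Let $h=N-k=\lfloor\alpha N\rfloor$, so that $2\leq h\leq N/2$. Choose disjoint index sets $G_1,G_2$, each of size $h$. Draw independently
\[s_i\sim\mathrm{Unif}[0,1]\ \ (i\in G_1),\qquad s_i\sim\mathrm{Unif}[0,\delta]\ \ (i\in G_2),\qquad W\sim\mathrm{Unif}[0,\delta].\]
Set the remaining $s_i$ to zero, and let $c=\sum_is_i+W$. Take a smooth function $\psi\geq0$ that equals $3\delta$ on $[-2\delta,3\delta]$ and vanishes outside $J=[-3\delta,4\delta]$. With $z=z(\theta)=\sum_{i\in G_1\cup G_2}\theta_i$, define
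\[\omega(\theta)=\frac K2(z+2N)^2+\sum_{i\in G_2}\Big\{\frac12(\theta_i-2\delta)^2+\theta_i\,\psi(z-c)\Big\}.\]
On $\Theta$, its second derivative in a direction $u$ is
\[Kz(u)^2+\sum_{i\in G_2}\big\{u_i^2+2\psi'u_iz(u)+\theta_i\psi''z(u)^2\big\}\geq\big(K-h\norm{\psi'}_\infty^2-2h\norm{\psi''}_\infty\big)z(u)^2.\]
Its gradient is
\[\partial_i\omega(\theta)=\begin{cases}g,&i\in G_1,\\ g+\theta_i-2\delta+\psi(z-c),&i\in G_2,\\0,&\text{otherwise},\end{cases}
\qquad g=K(z+2N)+\psi'(z-c)\sum_{j\in G_2}\theta_j.\]
Choose $K$, independently of $c$, large enough that $\omega$ is convex and $g\geq1$ on $\Theta$.

Use the strictly convex penalty $\Omega(\theta)=\eta\,\omega(\theta)+\eta^2\norm{\theta}^2$. For $v\in[0,1]^N$, the fit $\widehat\theta$ to the data $(i,v_i)_{i\leq N}$ is the projection of $v-\nabla\Omega(\widehat\theta)$ onto $\Theta$. It is therefore within $O(\eta)$ of $v$, and is interior for small $\eta$. Consequently,
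\begin{equation}\label{eqn:smallpenalty}
v-\widehat\theta=\nabla\Omega(\widehat\theta)=\eta\nabla\omega(v)+O(\eta^2),
\end{equation}
uniformly in $v$ and $c$. Fix $\eta>0$ so small that every coordinate of the error is less than $\eta\delta/2$ in absolute value.

\emph{Test points in $G_2$.} Suppose the test covariate is $i\in G_2$ and the trial value is $y\in[0,1]$. The resulting response vector $v$ has $z(v)-c=y-s_i-W$. If $y\leq3\delta$, this number lies in $[-2\delta,3\delta]$, so $\partial_i\omega(v)\geq g+\delta$. If $y>3\delta$, the same bound follows from $\psi\geq0$. By \eqref{eqn:smallpenalty}, the test residual exceeds the absolute residuals of all $k$ points outside $G_2$. Thus $\PIf$ is empty, and the method has expected length at most $\epsilon$.

Condition on the permutation and the other $s_j$. The input and the algorithm depend on $(s_i,W)$ only through $w=s_i+W\in[0,2\delta]$. The joint density of $(s_i,w)$ is at most $\delta^{-2}$, so
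\[\PP{s_i\in\PI}\leq\delta^{-2}\int_0^{2\delta}\E[\len(\PI)\mid w]\,dw\leq\frac{2\epsilon}{\delta}\leq\frac14.\]

\emph{Test points in $G_1$.} Suppose the test covariate is $i\in G_1$. If $y-s_i-W\notin J$, then $\partial_i\omega(v)=g$, while $0\leq\partial_j\omega(v)\leq g-\delta$ for all $k$ indices $j\notin G_1$. Such a value $y$ is rejected, and so $\len(\PIf)\leq7\delta$.

Let $\Alg_0$ be the algorithm obtained by replacing $\psi$ with zero. Run the method with $\Alg_0$ on the same input and seed. This whole run is independent of $s_i$. If one of its calls returns $\theta^0$ with $z(\theta^0)-c\notin J$, the two objectives agree near $\theta^0$. By strict convexity, $\Alg$ then returns $\theta^0$ as well. Given all other randomness, $c$ is uniform on an interval of length one. Hence the two runs differ with probability at most $7\delta M$, and \eqref{eqn:coupling} gives
\[\PP{s_i\in\PI}\leq14\delta M+7\delta+\epsilon<\frac14.\]

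Combining the two groups, the average miscoverage is at least
\[\frac{2h}{N}\cdot\frac34\geq\frac{h+1}{N}>\alpha.\]
This contradicts validity.

\emph{Part (b).} The claim is trivial if $\rho\geq1/2$, so take $\eta\in(\rho,1/2)$. Draw all $s_i$ independently from $\mathrm{Unif}[0,1]$, and let
\[\Omega(\theta)=\sum_{i=1}^N\big(\eta\theta_i-2\eta^2\one{\theta_i=s_i}\big).\]
The objective separates across coordinates; break ties in each coordinate toward the smaller value. Every training point is fitted exactly, so $Q_y=0$. At the test covariate $i$, the fit for $y\in[0,1]$ is either $y-\eta$ or $s_i$. Since $\eta>\rho$, we have $\len(\PIf^\rho)\leq2\rho$.

Let $\Alg_0$ omit the $i$th indicator from the penalty. Consider any call, with answer $\theta^0$ under $\Alg_0$. If the call includes covariate $i$, the objective of $\Alg_0$ is $1$-strongly convex in $\theta_i$. The two answers can then differ only if $|s_i-\theta_i^0|\leq2\eta$. If the call omits covariate $i$, both algorithms return $\theta_i=-1$, because $2\eta^2<\eta$. Thus \eqref{eqn:coupling} applies with $\pi=4\eta M$, and
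\[1-\alpha\leq8\eta M+2\rho+\epsilon.\]
Letting $\eta\downarrow\rho$ completes the proof.
\end{proof}

\subsection{Inexact fits and adaptive trial values}

For squared loss, a modified test allows inexact optimization, vector responses, and trial values chosen in any way. It needs neither a random shift nor a search range.

\begin{theorem}\label{thm:adaptive}
Let the data be exchangeable with responses in $\R^q$, let $\ell(r)=\norm{r}^2/2$, and fix $\gamma>0$. Let $z_1,\dots,z_M$ be any trial values, possibly dependent on the data and on earlier fits. Suppose that, with trial value $z_m$, the objective in \eqref{eqn:erm} at $\theta_m$ is within $\epsilon_m$ of its infimum. Write $c_m=\mu_{\theta_m}(X_N)$, and let $Q_m$ be the $k$th smallest of $\norm{Y_j-\mu_{\theta_m}(X_j)}$, $j\leq n$. Then the set
\[\PI=\bigcap_{m=1}^M\Big\{y\in\R^q:\norm{y-c_m}^2-\Big\lVert y-c_m-\frac{z_m-y}{\gamma}\Big\rVert^2\leq Q_m^2+\frac{2\epsilon_m}{\gamma}\Big\}\]
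contains $Y_N$ with probability at least $1-\alpha$.
\end{theorem}

Each fit removes an open ball, possibly empty. If the fits are exact and return the same $c$ and $Q$ at every trial value, then the trial value $y+\gamma(y-c)$ removes $y$ exactly when $\norm{y-c}>Q$. We do not prove a general length bound for this variant.

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let $\Phi(v)=\inf_\theta F(v,\theta)$, and write $\bY+ue_i$ for the responses with $u\in\R^q$ added to $Y_i$. The scores
\[S_i=\sup_{u\in\R^q}\Big\{\Phi(\bY+ue_i)-\frac{1+\gamma}{2\gamma}\norm{u}^2\Big\}\]
are exchangeable and do not depend on the trial values. With $r_i=Y_i-\mu_{\theta_m}(X_i)$, expanding the square gives
\[F(\bY+ue_i,\theta_m)-\frac{1+\gamma}{2\gamma}\norm{u}^2=F(\bY,\theta_m)+\frac\gamma2\Big(\norm{r_i}^2-\norm{r_i-u/\gamma}^2\Big).\]
Hence $S_j\leq F(\bY,\theta_m)+\gamma Q_m^2/2$ for at least $k$ indices $j\leq n$. If the $m$th fit removes $Y_N$, then taking $i=N$ and $u=z_m-Y_N$ gives
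\[S_N\geq F(\bY,\theta_m)-\epsilon_m+\frac\gamma2\Big(\norm{r_N}^2-\norm{r_N-u/\gamma}^2\Big)>F(\bY,\theta_m)+\frac\gamma2Q_m^2.\]
Whichever fit removes $Y_N$, the same event \eqref{eqn:rank} occurs, so no union bound is needed.
\end{proof}

\section{Counterexamples}

Two examples show what the assumptions of Theorem~\ref{thm:coverage} are for. In both, $[a,b]=[0,1]$ and the data are a random permutation of $(1,s_1),\dots,(N,s_N)$.

\paragraph{Without the random shift}
Fix $\xi\in(0,1)$, and choose distinct $s_1,\dots,s_N$ in $(y_1,\min\{y_2,1\})$. The numbers $y_m-s_i$ are then all distinct. We can therefore choose smooth, compactly supported functions $\psi_j$ with $\psi_j(y_m-s_i)=2\cdot\one{j=i}$ for all $i$ and $m=1,\dots,M$. Put $z=\sum_j(\theta_j-s_j)$ and
\[\omega(\theta)=\frac K2(z+3N)^2+\sum_{j=1}^N\Big\{\frac12\theta_j^2+\theta_j\psi_j(z)\Big\}.\]
As in the proof of Theorem~\ref{thm:lower}, for large $K$ this function is convex on $[-1,2]^N$. Its gradient is $\partial_j\omega=g+\theta_j+\psi_j(z)$, with a common term $g>0$. Use the penalty $\eta\,\omega(\theta)+\eta^2\norm{\theta}^2$ with $\eta$ small.

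At every grid value, the test coordinate of the gradient is at least $g+2$, and all other coordinates lie in $[g,g+1]$. By \eqref{eqn:smallpenalty}, every grid value is too high. So on a fixed grid, however fine, both inward rounding and the informal method can have coverage zero for a convex ERM.

\paragraph{Without risk minimization}
Let all $s_i=1$. Consider the symmetric algorithm that predicts $1$ at covariate $i$ if the response supplied there equals $1$, and predicts $-1$ otherwise. Almost surely no grid value equals $1$, so $Q_{y_m}=0$ and $U_{y_m}=-1$ for every $m$. Both methods then have coverage zero, despite the random shift.

\section{Summary}

For empirical risk minimizers, conformal prediction can be run on a randomly shifted grid without rounding or withholding any training data, and the grid costs no coverage within the search range. For convex problems, the expected length exceeds that of full conformal prediction by at most one grid spacing, which is the best possible order for black-box methods in the worst case.

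The results have two main limits. The coverage theorems require a global minimizer, or a known bound on the optimization error in Theorem~\ref{thm:adaptive}. They do not cover a local optimizer without such a bound, or a penalty tuned by cross-validation on the same responses. The lower bounds concern worst-case penalties, validity under exchangeability, and length guarantees that hold on every data set. They leave room for faster methods for particular algorithms, or for average length under i.i.d.\ sampling.

\begin{thebibliography}{99}

\bibitem{amann2025}
N.~Amann. Conditional validity and a fast approximation formula of full conformal prediction sets. arXiv:2508.05272, 2025.

\bibitem{barber2021}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani. Predictive inference with the jackknife+. \emph{Annals of Statistics}, 49(1):486--507, 2021.

\bibitem{bhattacharyya2026}
A.~Bhattacharyya, B.~Zhang, and R.~F. Barber. Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200, 2026.

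\bibitem{chen2018}
W.~Chen, K.-J. Chun, and R.~F. Barber. Discretized conformal prediction for efficient distribution-free inference. \emph{Stat}, 7(1):e173, 2018. arXiv:1709.06233.

\bibitem{lee2025}
K.~Lee and Y.~Zhang. Leave-one-out stable conformal prediction. arXiv:2504.12189, 2025.

\bibitem{lei2019}
J.~Lei. Fast exact conformalization of the lasso using piecewise linear homotopy. \emph{Biometrika}, 106(4):749--764, 2019.

\bibitem{lei2018}
J.~Lei, M.~G'Sell, A.~Rinaldo, R.~J. Tibshirani, and L.~Wasserman. Distribution-free predictive inference for regression. \emph{Journal of the American Statistical Association}, 113(523):1094--1111, 2018.

\bibitem{ndiaye2022}
E.~Ndiaye. Stable conformal prediction sets. In \emph{International Conference on Machine Learning}, 2022.

\bibitem{ndiaye2019}
E.~Ndiaye and I.~Takeuchi. Computing full conformal prediction set with approximate homotopy. In \emph{Advances in Neural Information Processing Systems}, 2019.

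\bibitem{ndiaye2023}
E.~Ndiaye and I.~Takeuchi. Root-finding approaches for computing conformal prediction set. \emph{Machine Learning}, 2023. arXiv:2104.06648.

\bibitem{nemirovski1983}
A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{nouretdinov2001}
I.~Nouretdinov, T.~Melluish, and V.~Vovk. Ridge regression confidence machine. In \emph{International Conference on Machine Learning}, 2001.

\bibitem{razafindrakoto2026}
D.~L. Razafindrakoto, A.~Celisse, and J.~Lacaille. Approximate full conformal prediction in an RKHS. arXiv:2601.13102, 2026.

\bibitem{rockafellar1966}
R.~T. Rockafellar. Characterization of the subdifferentials of convex functions. \emph{Pacific Journal of Mathematics}, 17(3):497--510, 1966.

\bibitem{schuchman1964}
L.~Schuchman. Dither signals and their effect on quantization noise. \emph{IEEE Transactions on Communication Technology}, 12(4):162--165, 1964.

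\bibitem{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\end{thebibliography}

\end{document}
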